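# When layer looping saves parameters: an encoding-free lower bound for sparse models and a one-copy narrow transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped language model can consult one stored copy of a knowledge graph at every step of a multi-hop query. Eyuboglu et al. (2024) conjectured that a model with untied layers needs $\Omega(qT)$ parameters to answer $q$-hop queries over $T$ triples. *Is this redundancy forced, however the facts are encoded?* We show that the answer depends on how much of the model a query activates.

Consider a random matching graph with $E$ entities and $R\le E$ relations, where $q$ is fixed and $R\to\infty$. Call $T\log_2E$ bits one *copy*. Suppose that an untied model keeps all but $o(1)$ copies of its weights in experts of at most $E^\beta$ bits, for a fixed $\beta<1$, and that each query activates $o(\log R)$ experts. We prove that, whatever its weights, the model needs $(1-\beta)\lceil q/2\rceil-o(1)$ copies to answer all queries. This separates looped from untied mixture-of-experts models. For odd $q$ and experts of $E^{o(1)}$ bits, the bound is attained within the class of sparse models that we define.

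The sparsity hypothesis cannot be dropped. For every $\varepsilon>0$ there is a $\delta>0$ such that, when $R\ge2$ and $R^q\le E^\delta$, a standard transformer answers all $q$-hop queries with $(3+o(1))T$ parameters. It has model dimension and depth at most $E^\varepsilon$, logarithmic precision and no extra tokens.

## 1. Introduction

Answering *"who is the mother of the author of this book?"* takes two lookups, and the first supplies the address of the second. A feed-forward model cannot return to a layer that it has passed. It therefore seems to need each fact at several depths, while a looped model needs it only once.

Eyuboglu et al. (2024) turned this intuition into a conjecture: untied models need $\Omega(qT)$ parameters for $q$-hop queries over $T$ triples. They proved the bound for *relation product models* with at most $q$ layers, under an assumption on the cost of storing products of relations. Trained weights need not have this form, since a single weight may depend on the whole graph. Counting graphs does not help either, because the answers to all queries together contain only one copy's worth of information. *Does the order of the layers alone force a model to be larger than the information it holds?*

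We answer this question in two regimes.

1. *Sparse models must repeat themselves.* If a query activates only a few small experts, then no encoding avoids a cost linear in $q$. We assume nothing about intermediate entities or about what an expert stores.
2. *Deep standard models need not.* If a query may activate $E^\varepsilon$ hidden units and $R^q$ is a small power of $E$, then one copy suffices, together with less than one extra bit per entity.

Our contributions are:

- We prove an $\Omega(qT\log E)$-bit lower bound for untied models with arbitrary weights, small experts, a small shared part and $o(\log R)$ active experts (Theorem 5.2). It holds for each fixed $q$ and bounds the accuracy at every size.
- We give a sparse model with $(q+1)/2+o(1)$ copies (Theorem 5.1). For odd $q$ and experts of $E^{o(1)}$ bits, the two bounds agree.
- We disprove the conjecture for unrestricted standard models when $R^q\le E^\delta$ (Theorem 5.3). The residual stream of our model is far too small to hold even one relation.

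Appendix A discusses earlier work and the origins of our tools.

## 2. Preliminaries

We use the architectures of Eyuboglu et al. (2024, Appendix B.2). Logarithms are in base two.

**Standard models.** A layer maps $\boldsymbol x\in\mathbb R^{N\times d}$ to $\boldsymbol z+\mathrm{GLU}(\boldsymbol z)$, where $\boldsymbol z=\boldsymbol x+\mathrm{Attn}(\boldsymbol x)$ and

$$\mathrm{GLU}(\boldsymbol z)=\big(\mathrm{ReLU}(\boldsymbol z\boldsymbol W^{\rm in}+\boldsymbol b^1)\odot(\boldsymbol z\boldsymbol W^{\rm gate}+\boldsymbol b^2)\big)\boldsymbol W^{\rm out}.\tag{1}$$

Attention has one softmax head, three $d\times d$ projections and a fixed additive bias. We allow the bias to contain $-\infty$, as a causal mask does. The number $d'$ of hidden units may vary between layers. A layer has $3d^2+(3d+2)d'$ parameters, and we count all of them, including zeros.

**Mixture-of-experts.** A top-$k$ MoE layer (Shazeer et al., 2017) has several GLUs, called experts, each with a router vector. Each token selects the $k$ experts with the highest router scores, with ties broken by index. Their outputs are mixed by a softmax over the selected scores.

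**Looping.** An *untied* model has separate weights in each of its $L$ layers. A *looped* model applies one block of layers repeatedly.

## 3. Sparse Feed-Forward Models

Our lower bound uses two properties of an architecture. Inactive experts can be deleted, and an expert can be activated without help from later layers.

**Definition 3.1.** The weights of a *$t$-sparse feed-forward model* are a shared bit string $\theta_0$ and bit strings $\theta_1,\dots,\theta_M$, called *experts*. Their lengths are fixed in advance, and the total length is the *size* of the model. For each permitted setting of the weights, a query $x$ has an output and a set $\Gamma(x)\subseteq[M]$ of at most $t$ *active* experts.

We require a fixed *pruned procedure*. It receives $x$, $\theta_0$, a set $A\subseteq[M]$ and $(\theta_j)_{j\in A}$. It returns an answer and a list of at most $t$ experts, such that:

1. if $\Gamma(x)\subseteq A$, the answer is the output of the model;
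2. if $j\in\Gamma(x)$ and $\Gamma(x)\cap\{1,\dots,j\}\subseteq A$, then $j$ is on the list.

The definition does not limit computation or the precision of activations. Weights that do not depend on the graph can be built into the procedure at no cost.

**Proposition 3.2.** *The following untied models, with finitely many bits per weight, are $t$-sparse feed-forward models.*

1. *A top-$k$ MoE transformer with $N$ tokens and $L$ layers, for $t=NLk$. Each expert includes its router vector, and all other weights are shared.*
2. *A standard model in which each query makes at most $t$ experts fire. Here experts are disjoint fixed groups of hidden units, each within one layer, and all other weights are shared. A group fires if one of its ReLUs is nonzero on some token.*

For fixed $q$ and $k$, with $N=O(q)$, the condition $t=o(\log R)$ thus holds for every top-$k$ model of depth $o(\log R)$.

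## 4. Knowledge Graph Learning

**Knowledge graphs.** A *functional* graph $\mathcal G$ consists of maps $f_1,\dots,f_R$ from the entity set $\{0,\dots,E-1\}$ to itself. It is *matching* if all the maps are permutations. A *fact* is a pair $(v,r)$, with head $v$ and tail $f_r(v)$, so there are $T=ER$ facts. One *copy* is

$$H=T\log E$$

bits. A uniformly random matching graph has entropy $R\log E!=H-O(T)$.

**Queries.** A query $x=(v_0,r_1,\dots,r_q)$ defines a path by $v_i=f_{r_i}(v_{i-1})$, and its answer is $v_q$. The fact used at hop $i$ is $\phi_i=(v_{i-1},r_i)$.

**Encoding.** A transformer receives the query as $N=O(q)$ rows. These hold the $\pm1$ binary codes of the tokens, padded with zeros. The last output row must be the code of the answer. Our lower bound does not depend on this convention.

**Evaluation.** The weights may be any function of $\mathcal G$. *Accuracy* is the fraction of the $ER^q$ queries that are answered correctly.

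## 5. Bounds on Model Size for Knowledge Graph Learning

We start with a baseline, which adapts the relaxation order of Yen (1970).

**Theorem 5.1.** *Fix $q$, and let $R\to\infty$ with $R\le E$. There is an $O(\log\log R)$-sparse feed-forward model of size $\big(\frac{q+1}2+o(1)\big)H$ that can answer all $q$-hop queries on all but an $o(1)$ fraction of matching graphs. Its experts have $O(\log E)$ bits, and it has no shared part.*

Our main result shows that no encoding does substantially better in this regime.

**Theorem 5.2.** *Fix $q\ge1$, $\beta\in(0,1)$ and $C>0$, and put $n=\lceil q/2\rceil$. Let $R\to\infty$ with $R\le E$. Consider a $t$-sparse feed-forward model such that*

- *$t=o(\log R)$;*
- *each expert has at most $E^\beta$ bits, and the shared part has $o(H)$ bits;*
- *the size is at most $C(1-\beta)H$.*

*For all but an $o(1)$ fraction of matching graphs, every permitted setting of the weights has accuracy at most*

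$$\Pr[U_1+\dots+U_n\le C]+o(1)\ \le\ \frac{C^n}{n!}+o(1),\tag{2}$$

*where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$.*

The probability in (2) is below $1$ when $C<n$, and below $1/2$ when $C<n/2$. Accuracy tending to one therefore requires $(1-\beta)\lceil q/2\rceil-o(1)$ copies, and accuracy $1/2$ requires at least half as many. With $O(\log E)$-bit parameters, both bounds are $\Omega(qT)$ parameters. If experts have $E^{o(1)}$ bits, we may take $\beta$ arbitrarily small. For odd $q$, the optimum for answering all queries is then $(q+1)/2\pm o(1)$ copies.

The looped-MoE construction of Eyuboglu et al. stores the graph in $O(H)$ bits for every $q$, using experts of about $\sqrt T$ parameters. Suppose $R\le E^{1/4}$, so that such experts have at most $E^{2/3}$ bits. An untied top-$k$ model with these experts, depth $O(q)$ and model dimension $O(\log E)$ then needs $(q/6-o(1))H$ bits to answer all queries.

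The proof recovers a notion of where a fact is stored from arbitrary weights. We call an expert a *home* of a fact if many queries through that fact activate it. Reaching a home of the next fact reveals much of the tail of the current one. A compression argument then shows that a stretch of experts can carry the model across a hop only for as many facts as its size allows.

Our last result shows that this obstruction disappears when a query activates more of the model.

**Theorem 5.3.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds as $E\to\infty$, uniformly over $R\ge2$ and $q\ge1$ with $R^q\le E^\delta$. For every functional graph, there is a standard model with $(3+o(1))T$ parameters that answers all $q$-hop queries. Moreover:*

1. *its model dimension and depth are at most $E^\varepsilon$, and it uses no extra tokens;*
2. *its weights and activations are integers of $O(\log E)$ bits;*
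3. *the only weights that depend on the graph are the $T$ tails, each stored once, and $o(E)$ extra bits.*

Since $q$ may grow like $\log_RE$, this disproves the $\Omega(qT)$ conjecture for standard models. The factor $3$ counts the three matrices in (1).

The construction starts from a parallel algorithm that answers all queries at once. We store a few parities of its messages. These let the model reconstruct the result at one processor from the inputs of nearby processors, so every stored value that the model reads is located by the start entity alone.

At most $E^\varepsilon$ graph-dependent hidden units fire on a query. Taking $R=\lfloor E^{\delta/q}\rfloor$ shows that the hypothesis $t=o(\log R)$ in Theorem 5.2 cannot be replaced by $t\le E^\varepsilon$.

## 6. Conclusion

For models that activate few small experts, looping saves a factor of order $q$ in storage, however the untied model encodes its facts. For deep standard models with $R^q\le E^\delta$, it saves at most a constant factor. The range between $\log R$ and $E^\varepsilon$ active experts remains open. We also do not settle the conjecture for densely activated models of depth $O(q)$ or of polylogarithmic dimension. Our results are asymptotic, and we make no claim that training finds the weights of Theorem 5.3.

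## A. Extended Related Work

**Multi-hop recall from weights.** The closest earlier result is Theorem B.19 of Eyuboglu et al. (2024). It concerns relation product models with at most $q$ layers and relies on their Assumption B.17. Theorem 5.2 replaces these hypotheses on the encoding with hypotheses on the architecture. The model of Theorem 5.3 lies outside their class.

Ravfogel et al. (2026) prove a trade-off between embedding size and the remaining weights. Their counting argument allows arbitrary weights, but its bound never exceeds one copy. Their constructions without chain of thought either repeat the table at each hop or store a full tree of answers for each entity. Wang et al. (2024) and Johnston et al. (2025) give experimental evidence that trained transformers learn facts separately for each of two hops.

**Composition in context.** Sanford et al. (2024) and Chen et al. (2024) study the depth needed to compose functions given in the prompt. In that setting the model cannot preprocess the functions, whereas arbitrary preprocessing is the main difficulty here.

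**Data structure lower bounds.** We use cell sampling (Panigrahy et al., 2010; Larsen, 2012). Separating frequent from rare probes and sampling the rare ones comes from lower bounds for local decoding (Katz & Trevisan, 2000; Gur & Lachish, 2020). Our additional step is to treat the *identity* of a later active expert as information about an earlier fact. This lets us charge each hop to a stretch of the model.

For fixed $q$ and linear space, cell sampling reaches order $\log R$ probes. Dvir et al. (2019) discuss the difficulty of going further, even for non-adaptive data structures. The recent bounds of Garg et al. (2026) concern structures that keep their input verbatim.

**Tools for the upper bounds.** Lemma B.2 is the non-rigidity argument of Dvir & Edelman (2017), with the support of the sparse part made explicit. Their work builds on Croot et al. (2017) and Alman & Williams (2017). Our routing uses random intermediate destinations (Valiant & Brebner, 1981) and the merging of requests (Ranade, 1991). Non-adaptive access helped by a short string is the common-bits setting of Valiant (1977), studied by Pudlák et al. (1997) and Corrigan-Gibbs & Kogan (2019).

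## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 proves Proposition 3.2, and Appendix B.3 collects three tools. Appendix B.4 proves Theorems 5.1 and 5.3. Appendix B.5 proves Theorem 5.2 and uses only the first of the three tools.

### B.2. Model Architectures

*Proof of Proposition 3.2.* Number the experts in order of layer. The pruned procedure deletes the experts outside $A$ and runs the remaining network.

In an MoE model, the procedure lists every selected expert. If fewer than $k$ experts remain in a layer, it selects all of them. The list has at most $NLk$ entries. Deleting unselected experts changes neither the selection nor the mixing weights. By induction, the input to a layer is unchanged if all active experts of earlier layers are kept, which gives property 1. Deleting competitors cannot remove a retained expert from the top $k$, which gives property 2.

In a standard model, the procedure lists the first $t$ groups that fire. Groups that do not fire contribute zero, which gives property 1. Under the hypothesis of property 2, the inputs to all layers up to that of $j$ are unchanged. The groups of index at most $j$ that fire are then exactly $\Gamma(x)\cap\{1,\dots,j\}$, so $j$ is listed. □

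### B.3. Primitives

Call a matching graph *mixing* if all functions $F,F'$ from entities to $[0,1]$ satisfy

$$\mathbb E_{v,r}\big[F(v)F'(f_r(v))\big]\le\mathbb E[F]\,\mathbb E[F']+R^{-1/2},\tag{3}$$

where all expectations are uniform.

**Lemma B.1.** *All but a $4^E\exp(-2E)=o(1)$ fraction of matching graphs are mixing.*

*Proof.* By bilinearity, it suffices to consider the indicators of sets $X$ and $Y$. The count $\sum_r|f_r(X)\cap Y|$ is a sum of independent hypergeometric variables, with at most $T$ draws in total. Hoeffding's moment generating function bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). The count therefore exceeds its mean by $TR^{-1/2}$ with probability at most $\exp(-2T/R)=\exp(-2E)$. Take a union bound over the $4^E$ pairs of sets. □

The next lemma expresses a distant entry of a vector through nearby entries and a short list of parities. We write $|x|$ for Hamming weight.

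**Lemma B.2** (after Dvir & Edelman, 2017)**.** *Let $0\le\rho<k$ be integers, $K=2^k$ and $a\in\mathbb F_2^k$. There are matrices $X_a\in\mathbb F_2^{K\times s}$ and $Y_a\in\mathbb F_2^{s\times K}$, with $s\le2K\exp(-\rho^2/2k)$, and coefficients $c_a(x)\in\mathbb F_2$ such that*

$$y(u+a)=(X_aY_ay)(u)+\sum_{|x|\le\rho}c_a(x)\,y(u+x)\tag{4}$$

*for every $y:\mathbb F_2^k\to\mathbb F_2$ and every $u\in\mathbb F_2^k$.*

*Proof.* Expand $\mathbf 1[x=a]$ as a multilinear polynomial in $1+x_1,\dots,1+x_k$. Let $\pi$ be the part of degree below $k-\rho$, and let $c_a$ be the rest. A monomial of $c_a$ vanishes unless at least $k-\rho$ coordinates of $x$ are zero. So $c_a$ is supported on $|x|\le\rho$, and (4) holds with the matrix $(\pi(u+u'))_{u,u'}$ in place of $X_aY_a$.

Every monomial of $\pi(u+u')$ has degree at most $(k-\rho)/2$ in $u$ or in $u'$. Group the monomials by this low-degree factor. Each group is a matrix of rank at most one, so the rank is at most

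$$2\sum_{j\le(k-\rho)/2}\binom kj\le2K\exp(-\rho^2/2k).$$

A rank factorization gives $X_a$ and $Y_a$. □

**Lemma B.3.** *Layers with zero attention implement the following operations on a row of integers.*

1. `threshold`*: one layer with two hidden units adds $\mathbf 1[\lambda\ge1]$ to a coordinate, where $\lambda$ is any integer affine function of the row.*
2. `fetch`*: let $a$ and $g$ be powers of two, and fix $ag$ pages of $P$ integers each. Suppose the row holds a binary page address and $gP$ scratch coordinates equal to zero. Two layers, with $a$ and $2gP$ hidden units, add the addressed page to a chosen block and restore the scratch coordinates. Each stored integer is one entry of the first $\boldsymbol W^{\rm out}$, and no other weight depends on the pages.*

*Proof.* For `threshold`, set the gates to $1$ and use $\mathrm{ReLU}(\lambda)-\mathrm{ReLU}(\lambda-1)$.

For `fetch`, the Hamming distance from a bit string $y$ to a fixed string $i$ is affine in $y$, and $\mathrm{ReLU}(1-\mathrm{dist}(y,i))=\mathbf 1[y=i]$. Divide the pages into $a$ groups according to the high address bits. The first layer has one unit for each group. It tests the high bits and writes the $g$ pages of its group to scratch.

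The second layer has two units for each scratch coordinate, both with that coordinate as the gate. One tests the low address bits and copies the value to the target block if its page is selected. The other has ReLU factor $1$ and subtracts the value from scratch. □

### B.4. Upper Bounds for Path Queries

**Sparse models.**

*Proof of Theorem 5.1.* Assume that the graph is mixing. Split the entities into $\kappa=\lceil\log\log R\rceil$ ordered classes of nearly equal size. Call a fact *up*, *down* or *flat* according to whether its tail is in a later class than its head, an earlier class, or the same class.

An *up sweep* is a sequence of tables that visits the classes in increasing order. For each class, it has $q$ tables of the flat facts with heads in that class, followed by one table of the up facts with heads in that class. A *down sweep* is symmetric. The model stores $q+1$ alternating sweeps. It goes through the tables in order and advances one hop whenever the next fact of the query is present.

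After an up sweep, either the query is finished or its next fact is down. The symmetric statement holds after a down sweep. Each sweep after the first therefore advances an unfinished query, so all queries finish.

By (3), the tables can be given capacities that do not depend on the graph and that sum, in one sweep, to

$$\big(\tfrac12+O(q/\kappa)+O(q\kappa R^{-1/2})\big)T=\big(\tfrac12+o(1)\big)T.$$

Store each table as a presence bitmap with a running count every $\lceil\log E\rceil$ positions, followed by the array of tails. All bitmaps and counts together take $O(q^2T)=o(H)$ bits.

Take the experts to be words of $O(\log E)$ bits. A query reads $O(q^2\kappa)$ of them, in increasing order. The pruned procedure runs until it needs a missing word and lists the words that it has read. □

**Standard models.** We first construct a data structure whose reads do not depend on one another. Fix an integer $h\ge2$, and put

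$$k=\Big\lceil\frac{\log E}{h+1}\Big\rceil,\qquad K=2^k,\qquad b=k(h+1).$$

Then $E\le K^{h+1}\le2^{h+1}E$. A *node* is an element of $(\mathbb F_2^k)^h$, viewed as $h$ digits. Entity $v$ belongs to the node $\mu(v)$ given by its lowest $kh$ bits. Each node has at most $m=\lceil E/K^h\rceil\le K$ entities.

Below, $E$ is large in terms of $h$. The exponent in $K^{O(1)}$ is always an absolute constant.

**Proposition B.4.** *For each $h\ge2$ there is a $\delta>0$ such that the following holds for $R\ge2$ and $R^q\le E^\delta$. Given a functional graph, one can assign to each node a page with $Rm$ slots for the tails of its facts and $o(K)$ extra bits. A Boolean circuit of size $K^{O(1)}$ computes the answer from the query and the pages of $\mu(v_0)+U$, where $U$ is a set of at most $hK^2$ nodes. Neither $U$ nor the circuit depends on the graph.*

*Proof.* We will choose $\delta<1/(2h+2)$, so that $2R^q\le K$.

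*Step 1: a parallel algorithm.* In a *round in direction $j$*, each node sends one message through each port $a\in\mathbb F_2^k$. The message goes to the node obtained by adding $a$ to digit $j$.

For a word $w$ of relations, let $f_w$ be the corresponding composition. The algorithm makes $f_w(v)$ known at $\mu(v)$ for all words of length at most $q$. It has $\ell=\lceil\log q\rceil$ stages. Stage $i$ treats in parallel all words with $2^{i-1}<|w|\le\min(2^i,q)$, of which there are at most $2R^{2^i}$.

Write $w=w'w''$ with $|w'|=2^{i-1}$. Node $\mu(v)$ knows $v'=f_{w'}(v)$. It needs $f_{w''}(v')$, which is known at $\mu(v')$, so it issues a request for $v'$. The request is routed using a hash function $\psi$ from entities to nodes.

- In round $j\le h$, it moves so that digit $j$ of its location agrees with $\psi(v')$.
- In round $h+j$, it moves so that digit $j$ agrees with $\mu(v')$.

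Requests for the same $v'$ and $w$ are merged when they meet. After $2h$ rounds the request is at $\mu(v')$. In $2h$ further rounds, the reply $(v',f_{w''}(v'))$ retraces every link that the request used.

*Step 2: the messages are short.* Let $\psi$ be a random polynomial of degree below $b$ over $\mathbb F_{2^b}$, with its output truncated to $kh$ bits. Its values are uniform and $b$-wise independent. Fix a word, one of the first $2h$ rounds, and a directed link.

In round $j\le h$, the link determines digits $j,\dots,h$ of the issuing node. This leaves at most $K^j$ possible requests $v'$, and this set does not depend on $\psi$. The link also determines $j$ digits of $\psi(v')$, which match with probability $K^{-j}$.

In round $h+j$, the link determines $j$ digits of $\mu(v')$, which leaves at most $K^{h-j+1}$ possible requests. It also determines $h-j+1$ digits of $\psi(v')$.

In both cases there is a number $Z$ such that at most $Z$ candidates each match with probability $1/Z$. So $b$ or more requests use the link with probability at most $\binom ZbZ^{-b}\le1/b!$. There are at most $2R^q\cdot2h\cdot K^{h+1}\le4^b<b!$ choices of word, round and link. Hence some $\psi$ puts fewer than $b$ requests per word on every link.

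Fix this $\psi$ and store its $b^2$ bits in every page. Every message can now be padded to exactly $3b^2$ bits per word. Each local step of the algorithm has a circuit of size $K^{O(1)}$.

*Step 3: the stored parities.* For stage $i$, put

$$\rho_i=\Big\lceil\sqrt{2k\big(2^i\ln R+\sqrt k\big)}\Big\rceil.$$

We have $2^\ell\le2q$, $\ell=O(\log b)$ and $q\ln R\le\delta k(h+1)$. Summing a geometric series gives

$$\sum_{i\le\ell}\rho_i\le6.9\sqrt{kq\ln R}+O(\ell k^{3/4})\le7k\sqrt{\delta(h+1)}.\tag{5}$$

Put $\alpha=28\sqrt{\delta(h+1)}$. Choose $\delta$ so that $\alpha\le1/2$ and the binary entropy of $\alpha$ is at most $1/h$. In particular, $\rho_i<k$.

A *line* in direction $j$ is a set of $K$ nodes that agree outside digit $j$. Fix a round of stage $i$, a line in the direction of that round, a port $a$ and a bit position. Let $y(u)$ be that bit of the message sent through port $a$ by the node of the line with digit $u$. We store $Y_ay$ from Lemma B.2, with radius $\rho_i$.

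Each direction is used four times per stage. The number of bits stored for one line is therefore at most

$$\sum_{i\le\ell}4\cdot K\cdot\big(3b^2\cdot2R^{2^i}\big)\cdot2K\exp(-\rho_i^2/2k)\le48\,\ell b^2K^2\exp(-\sqrt k)=o(K^2).$$

Spread these bits evenly over the $K$ pages of the line. Each node is on $h$ lines, so each page receives $o(K)$ bits.

*Step 4: local decoding.* The node with digit $u$ receives the bit $y(u+a)$. By (4), this bit is determined by $Y_ay$ and by the bits *sent* by nodes within Hamming distance $\rho_i$. Thus the state of a node after a round is determined by the parities of its line and the previous states of nodes within distance $\rho_i$.

Apply this statement backwards through all rounds. The final state of $\mu(v_0)$ is determined by the initial states in the ball of radius $4h\sum_i\rho_i$ around it, together with the parities of the lines that meet this ball. By (5), the radius is at most $\alpha kh$. By the entropy bound on binomial sums, the ball has at most $2^{kh/h}=K$ nodes.

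Let $U$ be the union of the lines that meet the ball of this radius around $0$. Then $|U|\le hK^2$, and the pages of $\mu(v_0)+U$ contain everything required.

The decoder simulates $4h\ell$ rounds on shrinking balls of at most $K$ nodes. It evaluates (4) with $X_a$ and $c_a$ hard-wired. Finally it selects $f_{r_1\cdots r_q}(v_0)$ from the state of $\mu(v_0)$. This takes a circuit of size $K^{O(1)}$. □

It remains to place the pages in dense weight matrices without wasting entries.

*Proof of Theorem 5.3.* Apply Proposition B.4 with $h$ to be chosen. Store each tail and each extra bit as one integer. A page then has $P=Rm+o(K)=(1+o(1))Rm$ integers, and $PK^h=(1+o(1))T$.

Choose $c$ with $|U|^2<2^c\le2|U|^2$. For large $h$, we have $c\le kh$. A random surjective linear map $\chi:\mathbb F_2^{kh}\to\mathbb F_2^c$ sends a given nonzero vector to zero with probability at most $2^{-c}$. Hence some such $\chi$ is injective on $U$, and so on every translate of $U$. Call its fibers *banks*. Each query needs at most one page from each bank. We address the pages within a bank by completing $\chi$ to an invertible linear map.

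The model works in four phases.

1. It copies the query to the last row, with one attention layer per input row. The bias makes the last row attend only to the chosen row, and every other row attend only to itself. The value matrix moves the input block to unused coordinates.
2. It computes the address needed in each bank, using address zero if no page is needed there.
3. It applies `fetch` once per bank, reusing one scratch block.
4. It converts the fetched integers to bits, orders the pages by their offsets in $U$, and runs the decoder. A last layer replaces the row by the code of the answer.

Phases 2 and 4 use one `threshold` layer and one new coordinate per gate. An integer is converted to binary by $b$ threshold gates, starting from the highest bit. The last layer is affine and needs at most $d+1$ hidden units. Thus there are $K^{O(1)}$ layers, and at most $K^{C_0}$ coordinates outside scratch, for an absolute integer $C_0$.

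Use $g=K^{C_0+1}$ pages per hidden unit in `fetch`. For large $h$, this number divides the size of a bank. The model dimension satisfies

$$gP\le d\le gP+K^{C_0}=(1+o(1))gP.$$

The first layers of the fetches have $K^h/g$ hidden units in total. Their GLUs therefore have

$$(3d+2)\,K^h/g=(3+o(1))PK^h=(3+o(1))T$$

parameters. All remaining matrices together have $K^{O(1)}$ entries.

Since $K\le2E^{1/(h+1)}$, a large enough $h$ makes all the $K^{O(1)}$ quantities at most $E^{\min(\varepsilon,1/2)}$. This gives the parameter count, the dimension and the depth. It also bounds the number $N2^c$ of graph-dependent units that can fire on a query.

In every row, each coordinate holds zero, an input sign, a bit or a stored integer. All weights and hidden activations are integers of magnitude $E^{O(1)}$. Only the pages depend on the graph, and they hold the $T$ tails and $K^h\cdot o(K)=o(E)$ extra bits. □

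### B.5. Lower Bound for Path Queries

We now prove Theorem 5.2. Let $S=O(H)$ be the size of the model, and assume $t,M\ge1$. For a set $J$ of experts, let $\|J\|$ be its total number of bits. All $o(1)$ terms are uniform over the weights and over the graphs that we retain.

**Preparation.** Merge consecutive experts, closing a group as soon as it has at least $E^\beta$ bits. Call a group active if it contains an active expert, and let the pruned procedure list the groups of the experts that it listed before. Both properties in Definition 3.1 are preserved. We may therefore assume that experts have at most $2E^\beta$ bits and that $M\le S/E^\beta+1=o(T)$.

Set

$$p=2^{-\sqrt{(\log R)/t}},\qquad D=\lceil p^{-t-2}\rceil,\qquad\eta=\frac p{tD^2},\qquad\Lambda=\Big\lceil\frac{2qtE^\beta}\eta\Big\rceil.$$

Since $t=o(\log R)$ and $R\le E$,

$$p=o(1),\qquad t,\ D,\ 1/\eta=R^{o(1)},\qquad\Lambda=E^{\beta+o(1)}.\tag{6}$$

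Fix a matching graph and a permitted setting of the weights, and let $x$ be a uniform query. Each $\phi_i$ is a uniform fact. Given $\phi_i=(v,r)$, the other relations of the query are independent and uniform. They determine $v_0$ by following the path backwards from $v$.

**Homes.** An expert $j$ is *heavy* for a fact $\phi$ at hop $i$ if

$$\Pr[j\in\Gamma(x)\mid\phi_i=\phi]\ge\eta.$$

Each pair $(i,\phi)$ has at most $t/\eta$ heavy experts.

An expert is *popular* if, for some hop $i$ and relation $r$, it is heavy at hop $i$ for more than $\Lambda$ facts $(v,r)$. There are at most $qTt/(\eta\Lambda)\le T/(2E^\beta)$ popular experts. Together they have at most $T$ bits.

Let $\mathrm{Home}_i(\phi)$ be the set of experts that are heavy for $\phi$ at hop $i$ and are not popular. For $i\le q$, define

$$\tau_i(x)=\min\big(\Gamma(x)\cap\mathrm{Home}_i(\phi_i)\big),$$

where $\min\emptyset=\infty$. Put $\tau_{q+1}(x)=M$ if the model answers $x$ correctly, and $\tau_{q+1}(x)=\infty$ otherwise.

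**Definition B.5.** A query $x$ *reveals hop $i$ from $J\subseteq[M]$* if $\tau_{i+1}(x)<\infty$ and

$$\Gamma(x)\cap\mathrm{Home}_i(\phi_i)\cap\{1,\dots,\tau_{i+1}(x)\}\subseteq J.$$

Let $\mathcal F_i(J)$ be the set of facts $\phi$ for which

$$\Pr[x\text{ reveals hop }i\text{ from }J\mid\phi_i=\phi]\ge p.$$

The set $\mathcal F_i(J)$ can only grow when $J$ grows. The next lemma limits it by the storage in $J$, even though revealing queries may activate experts anywhere in the model.

**Lemma B.6.** *For all but a $2^{1-T}$ fraction of matching graphs, the following holds for all permitted weights, all $i\le q$ and all $J\subseteq[M]$:*

$$\frac{|\mathcal F_i(J)|}T\le\frac{\|J\|}{(1-\beta)H}+o(1).\tag{7}$$

*Proof.* We describe the graph by a message that becomes shorter as $\mathcal F_i(J)$ grows.

*Step 1: sampling.* Draw $D$ independent uniform words from $[R]^q$, called *templates*. Independently, form a set $A_0$ that contains each expert with probability $p$.

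For a fact $\phi=(v,r)$, each template gives a query through $\phi$ at hop $i$. We replace the $i$-th relation of the template by $r$, and follow the first $i-1$ relations backwards from $v$. These $D$ queries are independent samples from the distribution of $x$ given $\phi_i=\phi$.

The *light set* of such a query consists of its active experts that are not heavy for $\phi$ at hop $i$. Call $\phi\in\mathcal F_i(J)$ *recovered* if one of its $D$ queries reveals hop $i$ from $J$ and has its light set inside $A_0$.

Two light sets intersect with probability at most $t\eta$. So all $D$ light sets are pairwise disjoint, except with probability at most $\binom D2t\eta\le p/2$. Disjoint light sets fall inside $A_0$ independently, each with probability at least $p^t$. Let $Z$ be the number of revealing queries, which is binomial with success probability at least $p$. Then

$$\Pr[\phi\text{ is not recovered}]\le\frac p2+\mathbb E\big[(1-p^t)^Z\big]\le\frac p2+(1-p^{t+1})^D\le\frac p2+\exp(-1/p)\le p.$$

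By two applications of Markov's inequality, we can fix the templates and $A_0$ so that $\|A_0\|\le3pS$ and the set $\mathcal F'$ of recovered facts satisfies

$$|\mathcal F'|\ge|\mathcal F_i(J)|-3pT.\tag{8}$$

*Step 2: short descriptions of tails.* Let $A$ be the union of $J$, $A_0$ and the popular experts. Take a recovered fact $(v,r)$ and a query $x$ that recovers it. Each active expert is in the light set, is popular, or is a home of this fact. Therefore

$$\Gamma(x)\cap\{1,\dots,\tau_{i+1}(x)\}\subseteq A.$$

Run the pruned procedure on $x$ and $A$. If $i=q$, property 1 shows that it returns $f_r(v)$.

If $i<q$, property 2 shows that its list contains $j=\tau_{i+1}(x)$. By the definition of $\tau_{i+1}$, the tail $f_r(v)$ lies in

$$\{v':j\in\mathrm{Home}_{i+1}(v',r_{i+1})\}.\tag{9}$$

This set has at most $\Lambda$ elements, because $j$ is not popular. The relation $r_{i+1}$ comes from the template.

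The tail is thus specified by a template, a position in the list and a position in (9). By (6), this takes

$$\log(Dt\Lambda)+O(1)=(\beta+o(1))\log E$$

bits.

*Step 3: the message.* We write down the following items.

1. The index $i$, the string $\theta_0$, the bitmap of $A$ and the contents of $A$. These take at most $\|J\|+3pS+T+M+o(H)=\|J\|+o(H)$ bits.
2. The templates and the full tables of their at most $qD$ relations. These take $O(qDE\log E)=o(H)$ bits.
3. If $i<q$, the sets $\mathrm{Home}_{i+1}(v',r')$ for all entities $v'$ and all relations $r'$ in position $i+1$ of a template. These take $O\big(DE(t/\eta)\log(M+1)\big)=o(H)$ bits.
4. The bitmap of $\mathcal F'$, which takes $T$ bits.
5. The short description of the tail of each fact in $\mathcal F'$, and the tail of every other fact in binary.

The estimates in items 2 and 3 use (6) and $H=RE\log E$.

A receiver who knows only the architecture can reconstruct the graph. Item 2 lets it form the queries, item 1 lets it run the pruned procedure, and item 3 gives the sets (9). The length of the message is at most

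$$H+\|J\|-(1-\beta)|\mathcal F'|\log E+o(H).\tag{10}$$

The receiver is a single fixed map from strings to graphs. So at most a $2^{1-T}$ fraction of matching graphs have a message shorter than $R\log E!-T=H-o(H)$. For every other graph, (10) gives

$$(1-\beta)|\mathcal F'|\log E\le\|J\|+o(H).$$

Together with (8), this proves (7). □

*Proof of Theorem 5.2.* Take a graph that is mixing and satisfies Lemma B.6. This excludes an $o(1)$ fraction of graphs. Fix $\gamma>0$.

*Step 1: windows.* Cut the experts into consecutive windows $W_1,\dots,W_m$, closing a window as soon as it has at least $\gamma(1-\beta)H$ bits. Then $m\le C/\gamma+1$, and each window has at most $\gamma(1-\beta)H+2E^\beta$ bits. Write $\mathcal F_i(a,b)=\mathcal F_i(W_a\cup\dots\cup W_b)$. For large $R$, Lemma B.6 gives

$$|\mathcal F_i(\emptyset)|=o(T),\qquad|\mathcal F_i(a,b)|\le(b-a+2)\gamma T.\tag{11}$$

Call a query *typical* if both of the following hold for every $i$.

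- $\phi_i\notin\mathcal F_i(\emptyset)$.
- If $J$ is empty or a union of consecutive windows, and the query reveals hop $i$ from $J$, then $\phi_i\in\mathcal F_i(J)$.

By Definition B.5, the second condition fails with probability at most $p$ for each pair $(i,J)$. A query is therefore typical with probability at least $1-o(1)-q(m^2+1)p=1-o(1)$.

*Step 2: homes are reached in order.* Let $x$ be typical and correctly answered. Suppose $\tau_{i+1}<\infty$ and $\tau_i>\tau_{i+1}$. Then $x$ reveals hop $i$ from $\emptyset$, which typicality forbids. Downward induction from $\tau_{q+1}=M$ gives

$$\tau_1\le\tau_2\le\dots\le\tau_{q+1}=M.$$

Let $\omega_i$ be the index of the window that contains $\tau_i$. The query reveals hop $i$ from $W_{\omega_i}\cup\dots\cup W_{\omega_{i+1}}$, so

$$\phi_i\in\mathcal F_i(\omega_i,\omega_{i+1})\qquad\text{for all }i\le q.\tag{12}$$

*Step 3: the earliest possible schedule.* Define a process that depends only on the facts at odd hops. Put $\sigma_0=1$, and for $1\le s\le n$ put

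$$\sigma_s=\min\big\{b:\ \sigma_{s-1}\le b\le m,\ \ \phi_{2s-1}\in\mathcal F_{2s-1}(\sigma_{s-1},b)\big\},$$

with value $\infty$ if there is no such $b$.

For a typical correct query, (12) and monotonicity show that $\sigma_{s-1}\le\omega_{2s-1}$ implies $\sigma_s\le\omega_{2s}$. By induction, $\sigma_n\le m$. Hence the accuracy is at most $\Pr[\sigma_n\le m]+o(1)$.

*Step 4: the odd hops are nearly independent.* Fixing the values of $\sigma_1,\dots,\sigma_n$ gives an event of the form

$$\{\phi_1\in Z_1,\ \phi_3\in Z_2,\ \dots,\ \phi_{2n-1}\in Z_n\}.\tag{13}$$

For $s<n$, let $F(v)$ be the probability of the first $s$ conditions given $v_{2s-1}=v$, and let $F'(v)=\Pr_r[(v,r)\in Z_{s+1}]$. The entity $v_{2s-1}$ is uniform, and $r_{2s},r_{2s+1}$ are independent of the earlier part of the query. So the first $s+1$ conditions have probability $\mathbb E_{v,r}[F(v)F'(f_r(v))]$.

Applying (3) for each $s$ bounds the probability of (13) by $\prod_s(|Z_s|/T)+nR^{-1/2}$. The event $\sigma_n\le m$ is a disjoint union of at most $m^n=O(1)$ events (13). At an additive cost of $o(1)$, we may therefore bound its probability as if $\phi_1,\phi_3,\dots,\phi_{2n-1}$ were independent uniform facts.

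*Step 5: waiting times.* For independent facts, put $Y_s=\gamma(\sigma_s-\sigma_{s-1}+2)$, with $Y_s=\infty$ if $\sigma_s=\infty$. By (11),

$$\Pr[Y_s\le y\mid\phi_1,\phi_3,\dots,\phi_{2s-3}]\le y\qquad\text{for all }y\ge0.$$

So each $Y_s$, given the past, stochastically dominates a uniform variable on $[0,1]$. It follows that $\sum_sY_s$ stochastically dominates $\sum_sU_s$.

If $\sigma_n\le m$, then $\sum_sY_s\le\gamma(m-1+2n)\le C+2n\gamma$. The accuracy is thus at most

$$\Pr[U_1+\dots+U_n\le C+2n\gamma]+o(1).$$

Since $\gamma>0$ was arbitrary, this gives the first bound in (2). The second holds because the simplex $\{u\ge0:\sum_su_s\le C\}$ has volume $C^n/n!$. □
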